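# Dependent Estimates in Markov Chains: Confidence Intervals for Cost-effectiveness Analyses without a Union Bound

Claude

*Autonomous unpublished manuscript*

**Abstract**

The inputs of a Markov cost-effectiveness model are often estimated from studies that overlap in unknown ways, and one estimate may enter many rows and both of the strategies being compared. Best-case and worst-case values are usually turned into a confidence interval by a union bound over all parameters. We show that this correction can be removed. For chains with bounded payoffs whose inputs are estimated from multinomial samples, we construct an interval for the expected payoff that is valid at every sample size, under arbitrary dependence between the samples and arbitrary reuse of the inputs. For a finite chain it is computed from three linear systems. At the 95% level, its half-length is, with high probability, 2.34 times the sum of the one-way standard errors, plus a remainder of order $Hm/n$. Here $H$ is the expected number of uncertain transitions per subject, $m$ bounds the number of outcomes of an input, and $n$ is the smallest sample size. There is no factor for the number of states or inputs. Up to the remainder, the leading term is optimal within a universal factor for every model. For binary inputs, the order of the remainder cannot be improved in general. Our constant in the remainder is large. For binary inputs with normal errors on the arcsine scale, we show that four adverse pseudo-observations per input suffice for a valid best-case and worst-case interval.

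## 1 Introduction

A cost-effectiveness analysis is meant to support a statement such as "strategy A is better than strategy B, with $p<0.05$." The Markov model behind it may have thousands of uncertain transition probabilities. These are seldom estimated independently. One cohort supplies several of them, different publications share patients, and the sensitivity of a test reappears at every age.

Goh et al. (2018) address this situation with robust optimization. They place a confidence set around each uncertain row and compute the smallest and largest values of the chain, which form its *certainty interval*. The computation is tractable when the uncertainty is row-wise, and NP-hard for general polytopes. To obtain a $p$-value without knowing how the estimates depend on one another, they divide the error probability among 30,000 parameters. In normal units, this widens each input interval from 1.96 to 4.79 standard errors.

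The correction grows whenever the model is refined, although a finer model need not be a more uncertain one. The row-wise structure also forces a shared parameter to vary separately in each place where it appears. This leads to the following question: *How short can a valid confidence interval for the output of a Markov model be when the dependence between its estimates is unknown, and can such an interval be computed?*

### 1.1 Contributions

We answer this question for models with bounded payoffs and multinomial data, up to a second-order remainder. Inputs may be reused in any pattern. The analyst may declare some groups of samples to be independent of one another, and nothing is assumed about dependence within a group.

First, we show that a certainty interval needs no union bound once the chain is *padded*, meaning that a small probability of an adverse outcome precedes each uncertain transition (Theorem 1). The normal quantile is replaced by the mean of the normal tail beyond it, so 1.96 becomes 2.34 for every number of inputs. Without padding, the required level does depend on the number of inputs (Proposition 1).

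Second, we show that the worst-case problem need not be solved. Three linear systems give an interval that contains the padded certainty interval and exceeds it by only a second-order amount (Theorem 2). This covers tied parameters and comparisons of two strategies, for which exact optimization is intractable.

Third, we prove lower bounds (Theorem 3). For every model and every parameter value, every valid interval must pay our leading term under some admissible dependence, up to a universal factor and the remainder. Examples show that the order of the remainder and the multiplier 2.34 cannot be reduced in general.

These results rest on a deterministic inequality (Proposition 2). The error in linearizing the value of a chain is at most 27 times the expected sum of squared Hellinger perturbations along one trajectory. The expectation is taken under the *unperturbed* chain, and the perturbations need not be small.

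### 1.2 Application to Comparing Two Strategies

Competing screening strategies act on the same disease. An error in a shared progression rate tends to move both of their values in the same direction, and comparing two separate intervals discards this cancellation. Our interval for the incremental net benefit depends, to first order, only on the *difference* between the sensitivities of the two strategies to each input. It yields a finite-sample test of the statement with which we began.

### 1.3 Organization of the Paper

We discuss earlier work in §2. The model is presented in §3, along with an example in which an uncorrected certainty interval fails. The main results are in §4, and §5 applies them to incremental net benefit. We conclude in §6. The Appendix contains the proofs.

## 2 Related Literature

Robust dynamic programming (Iyengar 2005, Nilim and El Ghaoui 2005, Wiesemann et al. 2013) usually obtains statistical guarantees from a set that contains the whole transition matrix. Recent work improves such sets for sequential data (Kueffner et al. 2026) and for tied parameters (Schnitzer et al. 2026). Iskandar (2026) and Chan and Maaz (2024) study worst-case and exact sensitivity analysis in health economics. Engelen et al. (2026) prove that comparing two policies under shared rectangular uncertainty is coNP-hard. Our sets generally do not contain the true matrix, and our guarantee concerns only the output.

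It is known that a set need not contain the truth in order to bound a scalar. Gupta (2019) shows this in a Bayesian setting, and Lam (2019) and Duchi et al. (2021) show it asymptotically. Expansions of the estimated value appear in Cheng and Holland (1997) and Mannor et al. (2007), and Su et al. (2026) study the bootstrap. Finite-sample analyses that use the variance of the value function, such as Azar et al. (2013), use independent samples and carry a logarithm of the number of states. We know of no earlier interval that is valid in finite samples under unknown dependence and whose length has the correct leading term with a remainder free of the number of inputs.

Several ingredients have precedents. For sums, the role of expected shortfall under unknown dependence is familiar from risk aggregation (Embrechts et al. 2015). Proposition 2 is a relative of the policy improvement bound of Kakade and Langford (2002), and its proof uses a potential function in the manner of Burkholder (see Osękowski 2012). Lemma 2 uses an induction modeled on Bobkov (1997). Related normal approximations are given by Rio (2009) and Austern and Mackey (2022).

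### Notation

Let $\Delta_m$ be the probability simplex in $\mathbb R^m$, and let $'$ denote transposition. For $\mathbf q,\mathbf z\in\Delta_m$, put

$$h^2(\mathbf q,\mathbf z):=\sum_y(\sqrt{q_y}-\sqrt{z_y})^2,\qquad \chi^2(\mathbf q\mid\mathbf z):=\sum_y\frac{(q_y-z_y)^2}{z_y},$$

where $0/0=0$ and $x/0=\infty$ for $x>0$. For $\mathbf b\in\mathbb R^m$, let $\operatorname{sd}_{\mathbf z}(\mathbf b)$ be the standard deviation of $b_y$ when $y\sim\mathbf z$, and let $\operatorname{osc}(\mathbf b):=\max_y b_y-\min_y b_y$.

We write $\varphi$ and $\Phi$ for the standard normal density and distribution function. Fix a one-sided error probability $\delta\in(0,1/2)$, and set

$$\ell:=\log(1/\delta),\qquad \kappa:=\varphi(\Phi^{-1}(1-\delta))/\delta .$$

For $\delta=0.025$, we have $\kappa\approx2.338$. The *expected shortfall* of an integrable random variable $Y$ is

$$\operatorname{ES}(Y):=\delta^{-1}\sup\{\mathbb E[YW]:0\le W\le1,\ \mathbb EW=\delta\}.$$

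## 3 Model

Consider a chain on a finite or countable state space, with a given start state. Some states are terminal, and each of these carries a payoff in $[0,1]$. There are $K$ uncertain *inputs* $\mathbf Z=(\mathbf z_1,\dots,\mathbf z_K)$, with $\mathbf z_k\in\Delta_{m_k}$. Every nonterminal state is of one of two kinds.

- A *known* state has a given transition row with finite support.
- An *uncertain* state $i$ has a label $k(i)$ and a map $T(i,\cdot)$. The chain makes a fresh draw $y\sim\mathbf z_{k(i)}$ and moves to $T(i,y)$.

Any number of states may have the same label. We assume that the expected time to termination is bounded, uniformly over the initial state and $\mathbf Z$.

Let $v_i(\mathbf Z)$ be the expected payoff from state $i$, and let $f(\mathbf Z)$ be its value at the start state. Let $\mu_i(\mathbf Z)$ be the expected number of visits to $i$. The expected number of draws from input $k$ and the sensitivity vector of that input are

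$$d_k(\mathbf Z):=\sum_{i:k(i)=k}\mu_i(\mathbf Z),\qquad g_{ky}(\mathbf Z):=\sum_{i:k(i)=k}\mu_i(\mathbf Z)\,v_{T(i,y)}(\mathbf Z).\tag{1}$$

Note that $\operatorname{osc}(\mathbf g_k)\le d_k$.

### 3.1 Structure of the Inputs and the Data

**Example 1 (Row-wise Uncertainty).** Goh et al. (2018) consider transition matrices $\sum_k\mathbf u_k\mathbf z_k'$, rewards $r_i$, and a discount factor $\alpha$. Rescale the rewards to $[0,1]$. From state $i$, terminate with payoff $r_i$ with probability $1-\alpha$. Otherwise, choose $k$ with probability $u_{ki}$ and draw the next state from $\mathbf z_k$. Then $f$ is $1-\alpha$ times the net present value, and each input labels exactly one state.

**Example 2 (Tied Parameters).** Let the state record health, age and surveillance status, and let all states in which a given type of lesion is tested draw from one input. The test then has a single sensitivity. Finite horizons, age-specific mortality and latent patient types are included in the same way.

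**Example 3 (Microsimulation).** Let the state be the whole history. This covers finite-horizon simulations with finitely many outcomes per step and a bounded, path-dependent output.

**Assumption 1** *Input $k$ is estimated by the empirical distribution $\hat{\mathbf z}_k$ of $n_k$ independent draws from $\mathbf z_k$. The inputs are partitioned into known groups $\mathcal G_1,\dots,\mathcal G_J$, and the data of different groups are independent. Within a group, the joint law of the samples is arbitrary.*

We call any such joint law *admissible*. The case $J=1$ assumes nothing about dependence between samples. Two quantities will govern our results:

$$\Lambda(\mathbf Z):=\Bigg[\sum_{j=1}^J\Bigg(\sum_{k\in\mathcal G_j}\frac{\operatorname{sd}_{\mathbf z_k}(\mathbf g_k(\mathbf Z))}{\sqrt{n_k}}\Bigg)^{2}\Bigg]^{1/2},\qquad B(\mathbf Z):=\sum_{k=1}^Kd_k(\mathbf Z)\,\frac{m_k+\ell}{n_k}.\tag{2}$$

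Each inner summand of $\Lambda$ is a *one-way standard error*, the first-order standard error caused by a single input. These add linearly within a group and in squares across groups. If a subject makes $H$ uncertain transitions on average, and if $n_k\ge n$ and $m_k\le m$ for all $k$, then $B\le H(m+\ell)/n$, whatever the value of $K$.

### 3.2 Failure of Uncorrected Certainty Intervals

One might hope that a fixed confidence level per input is already enough, at least for row-wise models. It is not.

**Proposition 1** *Let $\epsilon\in(0,1/2)$ and $n\ge1$. There is a model with at most $64/\epsilon^2$ binary inputs, each labeling one state and estimated from $n$ draws, with the following property. For some $\mathbf Z$ and some joint law of the samples, the certainty interval built from Clopper–Pearson intervals with tail probabilities $\epsilon$ misses $f(\mathbf Z)$ with probability one.*

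Thus a level that works for all such models with $K$ inputs must satisfy $\epsilon<8/\sqrt K$, and the corresponding normal quantile is of order $\sqrt{\log K}$. The failure is caused by an interaction between the errors in two inputs. We next bound all such interactions at once.

## 4 Analysis

We establish the linearization bound in §4.1 and use it to construct valid intervals in §4.2. Computation and length are treated in §4.3, lower bounds in §4.4, and other forms of data in §4.5.

### 4.1 A Quadratic Bound on the Aggregate Effect

**Proposition 2** *Suppose that the payoffs lie in an interval of length $R$. For all $\mathbf Z$ and $\mathbf Q=(\mathbf q_1,\dots,\mathbf q_K)$,*

$$\Big|f(\mathbf Q)-f(\mathbf Z)-\sum_k\mathbf g_k(\mathbf Z)'(\mathbf q_k-\mathbf z_k)\Big|\le27R\sum_kd_k(\mathbf Z)\,h^2(\mathbf q_k,\mathbf z_k).\tag{3}$$

The weights on the right depend only on $\mathbf Z$. This matters when $\mathbf Q$ is an estimate. Under unknown dependence, errors in early transitions can steer the estimated chain toward the inputs with the largest errors, so weights computed at the estimate can be strongly correlated with those errors. The weights in (3) are not random.

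### 4.2 Padded Certainty Intervals

Set

$$c_k:=450\,(m_k+\ell)/n_k.\tag{4}$$

In the *padded chain*, each draw from input $k$ is preceded by a known step that aborts the run with probability $c_k/(1+c_k)$. This amounts to adding $c_kn_k$ pseudo-observations of a new outcome to the sample.

An aborted run receives payoff $-1$ in the lower model and $2$ in the upper model. Write $f^\mp$, $\mathbf g_k^\mp$ and $\Lambda^\mp$ for the quantities of §3 in these two models. Both have the same expected numbers of completed draws, $d_k^\circ\le d_k$. The probability of aborting is

$$a(\mathbf Z)=\sum_kc_kd_k^\circ(\mathbf Z).$$

Running the padded and original chains together gives

$$f-2a\le f^-\le f-a,\qquad f+a\le f^+\le f+2a.\tag{5}$$

Our uncertainty set is

$$\mathcal U:=\Big\{\mathbf Q:\ \exists\,\mathbf t\in\mathbb R^J_+,\ \|\mathbf t\|_2\le\kappa,\ \ \chi(\mathbf q_k\mid\hat{\mathbf z}_k)\le t_j/\sqrt{n_k}\ \text{ for all } j \text{ and } k\in\mathcal G_j\Big\}.$$

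When $J=1$, this is a product of $\chi^2$ balls. For a binary input, the ball is the Wald interval with $\kappa$ standard errors, restricted to $[0,1]$. Define

$$\underline F:=\min_{\mathbf Q\in\mathcal U}f^-(\mathbf Q),\qquad\overline F:=\max_{\mathbf Q\in\mathcal U}f^+(\mathbf Q).$$

**Theorem 1** *Under Assumption 1, for every model, every $\mathbf Z$, all sample sizes and every admissible law,*

$$\mathbb P\big(f(\mathbf Z)<\underline F\big)\le\delta\qquad\text{and}\qquad\mathbb P\big(f(\mathbf Z)>\overline F\big)\le\delta.$$

Padding preserves the row-wise form of Example 1. In that example, with $J=1$, the method of Goh et al. (2018) therefore applies directly to $\underline F$ and $\overline F$. For other models we use the following procedure.

### 4.3 Computation and Length

**Algorithm 1** Confidence Interval for a Finite Chain

1. Build the padded chain with inputs $\hat{\mathbf Z}$.
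2. Solve one linear system for its expected visits, and one for each of its lower and upper value functions.
3. Evaluate $a(\hat{\mathbf Z})$ and $\Lambda^\mp(\hat{\mathbf Z})$ from (1) and (2).
4. Return
$$L:=f^-(\hat{\mathbf Z})-\kappa\Lambda^-(\hat{\mathbf Z})-a(\hat{\mathbf Z}),\qquad U:=f^+(\hat{\mathbf Z})+\kappa\Lambda^+(\hat{\mathbf Z})+a(\hat{\mathbf Z}).$$

The same formulas define $L$ and $U$ for a countable chain.

**Theorem 2** *Under Assumption 1, the following hold.*

*(a) For every data set, $L\le\underline F\le L+2a(\hat{\mathbf Z})$ and $U-2a(\hat{\mathbf Z})\le\overline F\le U$. In particular, $[L,U]$ covers $f(\mathbf Z)$ with probability at least $1-2\delta$.*

*(b) There is a universal constant $C$ such that, under every admissible law, with probability at least $1-\delta$,*

$$\big|L-f(\hat{\mathbf Z})+\kappa\Lambda(\mathbf Z)\big|+\big|U-f(\hat{\mathbf Z})-\kappa\Lambda(\mathbf Z)\big|\le C\,B(\mathbf Z).$$

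*The same bound holds with $\underline F,\overline F$ in place of $L,U$.*

The quantities $\Lambda$ and $B$ in part (b) belong to the original, unpadded model at the true inputs.

**Remark 1** The constant in (4) has not been optimized, and the interval is informative only when $B$ is small. With samples of a few hundred subjects, (4) is too conservative for practical use. Corollary 1 below gives a much smaller padding under a normal model for the estimates.

### 4.4 Lower Bounds

Call an interval, possibly randomized, *valid* if it covers $f(\mathbf Z)$ with probability at least $1-2\delta$ for every $\mathbf Z$ and every admissible law. It may be designed for one particular model.

**Theorem 3** *Let $\delta\le0.025$.*

*(a) There are universal constants $c,C>0$ with the following property. For every model, partition, choice of sample sizes and $\mathbf Z$, there is an admissible law under which every valid interval has length at least*

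$$c\sqrt\ell\,\Lambda(\mathbf Z)-C\ell\sum_kd_k(\mathbf Z)/n_k$$

*with probability at least $1/2$.*

*(b) Let $J=1$. For any positive integers $d_k$ and $n_k$, there are a model with binary inputs and a $\mathbf Z$ such that $d_k(\mathbf Z)=d_k$, $\Lambda(\mathbf Z)=0$, and every valid interval has length at least $1-e^{-B(\mathbf Z)/4}$ with probability at least $1/2$.*

*(c) Let $J=1$. For every $\tilde\kappa<\kappa$ and every $C>0$, there are a model, sample sizes, a $\mathbf Z$ and an admissible law with*

$$\mathbb P\big(f(\mathbf Z)<f(\hat{\mathbf Z})-\tilde\kappa\Lambda(\mathbf Z)-C\,B(\mathbf Z)\big)>\delta.$$

Since $\kappa\le\sqrt{2\ell}$, part (a) matches the leading term of Theorem 2 within a universal factor. Part (b) shows that the remainder is needed. Part (c) shows that $\kappa$ is the smallest multiplier that works for all models when a bound is measured from the plug-in estimate. We do not claim that the remainder is optimal for every model, for several independent groups, or in its dependence on $m_k$.

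### 4.5 Generalizations

Analysts often have published intervals instead of counts. For any kind of data, validity across all models follows from an inequality about one input at a time.

**Proposition 3** *Let $\mathcal Z_k\subseteq\Delta_{m_k}$ be random nonempty compact sets with an arbitrary joint law. In place of (4), use any constants $c_k\ge0$ that satisfy*

$$c_k\ge2\operatorname{ES}\Big(\min_{\mathbf q\in\mathcal Z_k}\big\{\mathbf b'(\mathbf q-\mathbf z_k)+27h^2(\mathbf q,\mathbf z_k)\big\}\Big)\quad\text{for all }\mathbf b\in[0,1]^{m_k}.\tag{6}$$

*Then the conclusions of Theorem 1 hold with $\mathcal U=\mathcal Z_1\times\dots\times\mathcal Z_K$.*

**Corollary 1** *Suppose that every input is binary, with $\mathbf z_k=(\sin^2\theta_k,\cos^2\theta_k)$ and $\theta_k\in[0,\pi/2]$. Suppose that each estimate $\hat\theta_k$ is marginally $N(\theta_k,1/(4n_k))$, with an arbitrary joint law. Take*

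$$\mathcal Z_k=\Big\{(\sin^2\vartheta,\cos^2\vartheta):|\vartheta-\hat\theta_k|\le\frac{2.34}{2\sqrt{n_k}}\Big\},\qquad c_k=\frac4{n_k}.$$

*Then $[\underline F,\overline F]$ covers $f(\mathbf Z)$ with probability at least $0.95$, for every model.*

The hypothesis is the usual arcsine approximation to a binomial proportion, taken here as the model for the data. For row-wise chains, the resulting intervals are computed by the interval policy iteration of Goh et al. (2018).

## 5 Application: Incremental Net Benefit

Consider two strategies, each described by a model as in §3, that use the same inputs $\mathbf Z$. Their state spaces may differ. Put their net benefits on a common scale in $[0,1]$, and let $\Gamma(\mathbf Z):=f^{\mathrm A}(\mathbf Z)-f^{\mathrm B}(\mathbf Z)$.

Combine the models as follows. Toss a fair coin to choose a strategy, and replace each payoff $x$ of strategy B by $1-x$. The combined model has value $(1+\Gamma)/2$. Its sensitivity vectors are $(\mathbf g_k^{\mathrm A}-\mathbf g_k^{\mathrm B})/2$, up to additive constants, and its expected numbers of draws are $(d^{\mathrm A}_k+d^{\mathrm B}_k)/2$.

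Let $[L,U]$ be the output of Algorithm 1 for the combined model. Let $\Lambda_\Gamma$ be given by (2) with $\mathbf g_k^{\mathrm A}-\mathbf g_k^{\mathrm B}$ in place of $\mathbf g_k$, and let $B_\Gamma$ be given by (2) with $d_k^{\mathrm A}+d_k^{\mathrm B}$ in place of $d_k$.

**Corollary 2** *Under Assumption 1, the interval $[2L-1,2U-1]$ covers $\Gamma(\mathbf Z)$ with probability at least $1-2\delta$. With probability at least $1-\delta$, its length is at most $2\kappa\Lambda_\Gamma+CB_\Gamma$, where $C$ is universal. The test that declares A superior when $2L-1>0$ has size at most $\delta$ for the hypothesis $\Gamma\le0$. Its power is at least $1-2\delta$ whenever $\Gamma(\mathbf Z)>2\kappa\Lambda_\Gamma+CB_\Gamma$.*

An input that affects both strategies equally contributes nothing to $\Lambda_\Gamma$, however much it affects each of them. Theorem 3(a), applied to the combined model, shows that no valid interval improves on this leading term by more than a universal factor, apart from the remainder.

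## 6 Conclusion

For Markov models with bounded payoffs and multinomial inputs, unknown dependence does not require a penalty for the number of parameters. To first order, it requires adding the one-way standard errors and replacing a normal quantile by a tail mean. Interactions among the inputs are controlled by the number of uncertain transitions a subject makes, relative to the sample sizes. Valid inference is therefore tractable even for tied parameters and comparisons of strategies, where exact worst-case analysis is not.

Two limitations remain. The padding we prove sufficient for exact multinomial sampling is large, and evaluating (6) numerically for better input sets is a natural next step. The remainder also scales with the full range of the payoffs, which is conservative when extreme payoffs are rare.

## Appendix: Proofs

We use standard properties of expected shortfall (Föllmer and Schied 2016). It depends only on the law of its argument, is monotone, subadditive and positively homogeneous, and respects convex order. Moreover, $\mathbb P(Y>\operatorname{ES}(Y))\le\delta$ and

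$$\operatorname{ES}(Y)\le x+\delta^{-1}\mathbb E(Y-x)_+,\qquad\operatorname{ES}(Y)\le\lambda^{-1}\big(\log\mathbb Ee^{\lambda Y}+\ell\big)\qquad(x\in\mathbb R,\ \lambda>0).\tag{7}$$

A standard normal variable has expected shortfall $\kappa$, so (7) gives $\kappa^2\le2\ell$. Statements about upper endpoints follow from those about lower endpoints on replacing each payoff $x$ by $1-x$.

**Proof of Proposition 1.** Put $p=\epsilon^2/(8n)$ and $\beta=1-(1-p)^n\ge\epsilon^2/16$. Let $M=\lceil1/\beta\rceil\le32/\epsilon^2$. The chain chooses one of $M$ pairs of inputs uniformly, draws once from each member, and pays 1 if both draws succeed and 0 otherwise. Every success probability is $p$, so $f(\mathbf Z)=p^2$.

Estimate both members of a pair from the same sample. That sample contains a success with probability $\beta$. Since $M\beta\ge1$, the $M$ samples can be coupled so that at least one always contains a success. The Clopper–Pearson lower limit for such a sample is at least $1-(1-\epsilon)^{1/n}\ge\epsilon/n$. The lower endpoint of the certainty interval is therefore at least $\epsilon^2/(Mn^2)\ge2p^2$. □

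**Lemma 1** *Let $\mathbf q,\mathbf z\in\Delta_m$, $h=h(\mathbf q,\mathbf z)$ and $\operatorname{osc}(\mathbf b)\le R$. Then:*

*(a) $|(\mathbf q-\mathbf z)'\mathbf b|\le2h\operatorname{sd}_{\mathbf z}(\mathbf b)+Rh^2$.*

*(b) $|\operatorname{sd}_{\mathbf q}(\mathbf b)-\operatorname{sd}_{\mathbf z}(\mathbf b)|\le Rh$, and $h\le\chi(\mathbf q\mid\mathbf z)$.*

*(c) For $\rho\ge0$, the minimum of $\mathbf b'(\mathbf q-\mathbf z)$ over $\{\mathbf q\in\Delta_m:\chi(\mathbf q\mid\mathbf z)\le\rho\}$ lies between $-\rho\operatorname{sd}_{\mathbf z}(\mathbf b)$ and $-\rho\operatorname{sd}_{\mathbf z}(\mathbf b)+R\rho^2/4$.*

**Proof.** We may take $R=1$ and $\mathbf z'\mathbf b=0$, so that $|b_y|\le1$. Write $\tau=\operatorname{sd}_{\mathbf z}(\mathbf b)$.

For (a), use $q_y-z_y=2\sqrt{z_y}(\sqrt{q_y}-\sqrt{z_y})+(\sqrt{q_y}-\sqrt{z_y})^2$ and Cauchy–Schwarz.

For (b), the triangle inequality gives $\operatorname{sd}_{\mathbf q}(\mathbf b)\le(\sum_yq_yb_y^2)^{1/2}\le\tau+h$, and the roles of $\mathbf q$ and $\mathbf z$ can be exchanged. The second claim holds term by term.

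In (c), the lower bound is Cauchy–Schwarz. For the upper bound, take $\mathbf q=\mathbf z$ if $\tau=0$. Otherwise take $q_y=z_y(1-\lambda b_y)$ with $\lambda=\min\{1,\rho/\tau\}$. This is feasible, and its objective value is $-\min\{\tau^2,\rho\tau\}\le-\rho\tau+\rho^2/4$. □

**Proof of Proposition 2.** By rescaling, assume that the payoffs lie in $[0,1]$. Define

$$p(V):=2+V(1-V),\qquad X_i:=v_i(\mathbf Q)-v_i(\mathbf Z),\qquad\Theta_i:=X_i+\frac{X_i^2}{2p(v_i(\mathbf Z))}.$$

On $[0,1]$, the function $p$ is 1-Lipschitz and takes values in $[2,9/4]$. The potential $\Theta$ is bounded and vanishes at terminal states.

Fix a nonterminal state $i$. Let $\mathbf z$ and $\mathbf q$ be its outcome distributions under $\mathbf Z$ and $\mathbf Q$, which agree if the state is known. Let $w_y$, $x_y$ and $\Theta_y$ be the values of $v(\mathbf Z)$, $X$ and $\Theta$ at the successor reached by outcome $y$. Put

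$$V=\mathbf z'\mathbf w,\quad\sigma=\operatorname{sd}_{\mathbf z}(\mathbf w),\quad h=h(\mathbf q,\mathbf z),\quad\rho=(\mathbf q-\mathbf z)'\mathbf w,\quad\eta=(\mathbf q-\mathbf z)'\mathbf x.$$

Then $V=v_i(\mathbf Z)$ and $X_i=\mathbf z'\mathbf x+\rho+\eta$. We claim that

$$\Theta_i-\sum_yz_y\Theta_y\le\rho+27h^2.\tag{8}$$

Let $u=X_i/p(V)$, so that $|u|\le1/2$, and let $G=\sum_yz_y(x_y-up(w_y))^2/p(w_y)$. Since $\sum_yz_yp(w_y)=p(V)-\sigma^2$, expanding the square gives

$$\sum_yz_y\frac{x_y^2}{p(w_y)}=2u\,\mathbf z'\mathbf x-u^2\big(p(V)-\sigma^2\big)+G.$$

Also $X_i^2/p(V)=2uX_i-u^2p(V)$. Consequently,

$$\Theta_i-\sum_yz_y\Theta_y-\rho=(1+u)\eta+u\rho-\tfrac12\big(u^2\sigma^2+G\big).\tag{9}$$

Writing $x_y=(x_y-up(w_y))+up(w_y)$ shows that $\operatorname{sd}_{\mathbf z}(\mathbf x)\le\frac32\sqrt G+|u|\sigma$. Since $\operatorname{osc}(\mathbf x)\le2$ and $\operatorname{osc}(\mathbf w)\le1$, Lemma 1(a) gives

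$$|\eta|\le3h\sqrt G+2h|u|\sigma+2h^2,\qquad|\rho|\le2h\sigma+h^2.$$

The right side of (9) is therefore at most

$$\Big(\tfrac92h\sqrt G-\tfrac12G\Big)+\Big(5h|u|\sigma-\tfrac12u^2\sigma^2\Big)+\tfrac72h^2\le\Big(\tfrac{81}8+\tfrac{25}2+\tfrac72\Big)h^2\le27h^2.$$

This proves (8).

Multiply (8) by $\mu_i(\mathbf Z)$ and sum over nonterminal states. The sums converge absolutely because $\sum_i\mu_i<\infty$. The left side telescopes to the value of $\Theta$ at the start state, which is at least $f(\mathbf Q)-f(\mathbf Z)$. By (1), the right side is

$$\sum_k\mathbf g_k'(\mathbf q_k-\mathbf z_k)+27\sum_kd_kh^2(\mathbf q_k,\mathbf z_k).$$

This is one half of (3). Reflecting the payoffs gives the other half. □

For the next lemma, let $I(p):=\varphi(\Phi^{-1}(p))$ and $\operatorname{Ent}(p):=-p\log p-(1-p)\log(1-p)$. Both vanish at 0 and 1.

**Lemma 2** *Let $S=X_1+\dots+X_n$ have variance $s^2$, where the $X_l$ are independent and centered, and each takes values in an interval of length one. Every random variable $W\in[0,1]$ with mean $p$ satisfies*

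$$\mathbb E[SW]\le sI(p)+3\operatorname{Ent}(p).$$

**Proof.** Write $\Psi_r:=rI+3\operatorname{Ent}$ for $r\ge0$, and $\nu(p):=p(1-p)$. We use four facts. First, $I''=-1/I$. Second, $\operatorname{Ent}''=-1/\nu$. Third, $|I'|=|\Phi^{-1}|\le I/\nu$, by the normal tail bound. Fourth, $I\ge0.79\,\nu$, because concavity gives $I(p)\ge2\varphi(0)\min\{p,1-p\}$.

Fix $r\ge0$ and $M\in(0,1)$. Define $\pi(y)\in(0,1)$ by $\Psi_r'(\pi(y))=\Psi_r'(M)-y$. Then $\pi(0)=M$ and

$$\frac1{\pi'(y)}=\frac r{I(\pi(y))}+\frac3{\nu(\pi(y))}.$$

Since $\pi'\le\nu(\pi)/3$, the ratio $\nu(\pi(y))/\nu(M)$ lies in $[e^{-1/3},e^{1/3}]$ for $|y|\le1$. Since $r\pi'\le I(\pi)$, in the same range we have

$$\Big|\frac{d}{dy}\frac r{I(\pi(y))}\Big|\le\frac{|I'(\pi(y))|}{I(\pi(y))}\le\frac{e^{1/3}}{\nu(M)}.$$

Hence, for $|y|\le1$,

$$\frac1{\pi'(y)}\ge\frac r{I(M)}+\frac{3e^{-1/3}-e^{1/3}}{\nu(M)}\ge\frac{r+1/4}{I(M)}.$$

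For $|x|\le1$, it follows that

$$\max_{p\in[0,1]}\big\{x(p-M)+\Psi_r(p)-\Psi_r(M)-\Psi_r'(M)(p-M)\big\}=\int_0^x(\pi(y)-M)\,dy\le\frac{x^2I(M)}{2r+1/2}.\tag{10}$$

Now let $M_l=\mathbb E[W\mid X_1,\dots,X_l]$, $\sigma_l^2=\operatorname{Var}X_l$ and $s_l^2=\sum_{j>l}\sigma_j^2$. Since $\sigma_l\le1/2$,

$$s_{l-1}-s_l\ge\frac{\sigma_l^2}{2s_l+1/2}.$$

Apply (10) with $r=s_l$, $M=M_{l-1}$, $x=X_l$ and $p=M_l$. Take expectations, first conditionally on $X_1,\dots,X_{l-1}$. This gives

$$\mathbb E[X_l(M_l-M_{l-1})]+\mathbb E\Psi_{s_l}(M_l)\le\mathbb E\Psi_{s_{l-1}}(M_{l-1}).$$

The event $M_{l-1}\in\{0,1\}$ contributes zero to both sides. Summing over $l$ and using $\Psi_0\ge0$ proves the lemma. □

Define

$$e_k:=\kappa^2/n_k+h^2(\hat{\mathbf z}_k,\mathbf z_k).$$

By Lemma 1(b) and the triangle inequality, every $\mathbf Q\in\mathcal U$ satisfies

$$h^2(\mathbf q_k,\hat{\mathbf z}_k)\le\kappa^2/n_k,\qquad h^2(\mathbf q_k,\mathbf z_k)\le2e_k.\tag{11}$$

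For arbitrary vectors $\mathbf b=(\mathbf b_1,\dots,\mathbf b_K)$, let $\Lambda_{\mathbf Z}(\mathbf b)$ denote the first expression in (2) with $\mathbf b_k$ in place of $\mathbf g_k(\mathbf Z)$. Define $\Lambda_{\hat{\mathbf Z}}(\mathbf b)$ in the same way, using standard deviations under $\hat{\mathbf z}_k$.

**Lemma 3** *Suppose that $\operatorname{osc}(\mathbf b_k)\le R_k$, and let $\Xi:=\min_{\mathbf Q\in\mathcal U}\sum_k\mathbf b_k'(\mathbf q_k-\hat{\mathbf z}_k)$. Then:*

*(a) $0\le\Xi+\kappa\Lambda_{\hat{\mathbf Z}}(\mathbf b)\le\kappa^2\sum_kR_k/(4n_k)$.*

*(b) $|\Xi+\kappa\Lambda_{\mathbf Z}(\mathbf b)|\le\sum_kR_ke_k$.*

*(c) If $\mathbf b$ is not random, then $\operatorname{ES}\big(\sum_k\mathbf b_k'(\hat{\mathbf z}_k-\mathbf z_k)\big)\le\kappa\Lambda_{\mathbf Z}(\mathbf b)+3(1+\ell)\sum_kR_k/n_k$.*

*(d) $\operatorname{ES}(e_k)\le\big(4\ell+1.4(m_k-1)\big)/n_k$.*

**Proof.** For (a), apply Lemma 1(c) to each input for fixed $\mathbf t$, and then optimize over $\|\mathbf t\|_2\le\kappa$.

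For (b), Lemma 1(b) gives

$$\kappa|\Lambda_{\hat{\mathbf Z}}(\mathbf b)-\Lambda_{\mathbf Z}(\mathbf b)|\le\sum_kR_k\frac{\kappa}{\sqrt{n_k}}\,h(\hat{\mathbf z}_k,\mathbf z_k)\le\tfrac12\sum_kR_ke_k.$$

Combine this with (a).

For (c), let $S_j=\sum_{k\in\mathcal G_j}\mathbf b_k'(\hat{\mathbf z}_k-\mathbf z_k)$, and put

$$\lambda_j=\sum_{k\in\mathcal G_j}\frac{\operatorname{sd}_{\mathbf z_k}(\mathbf b_k)}{\sqrt{n_k}},\qquad\beta_j=\sum_{k\in\mathcal G_j}\frac{R_k}{n_k}.$$

Apply Lemma 2 to each sample separately and add the results. Whatever the dependence within the group, every $W\in[0,1]$ with mean $p$ satisfies

$$\mathbb E[S_jW]\le\lambda_jI(p)+3\beta_j\operatorname{Ent}(p).$$

Let $\omega_1,\dots,\omega_J$ be independent uniform variables on $(0,1)$. The right side is the integral over $(1-p,1)$ of the quantile function of the centered variable

$$Y_j=\lambda_j\Phi^{-1}(\omega_j)+3\beta_j\log\frac{\omega_j}{1-\omega_j}.$$

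Thus $S_j$ is below $Y_j$ in convex order. This order is preserved by independent sums (Shaked and Shanthikumar 2007, §3.A). The normal parts of the $Y_j$ add to a normal variable with standard deviation $\Lambda_{\mathbf Z}(\mathbf b)$. Each standard logistic variable has expected shortfall $\operatorname{Ent}(\delta)/\delta\le1+\ell$. Subadditivity now gives (c).

For (d), Agrawal (2020) proves that

$$\mathbb E\exp\{\lambda\,\mathrm{KL}(\hat{\mathbf z}_k\|\mathbf z_k)\}\le(1-\lambda/n_k)^{-(m_k-1)}\qquad(0\le\lambda<n_k).$$

Use $h^2\le\mathrm{KL}$ and (7) with $\lambda=n_k/2$. Then add $\kappa^2/n_k\le2\ell/n_k$. □

**Proof of Theorem 1.** Evaluate $\mathbf g_k^-$, $d_k^\circ$ and $\Lambda^-$ at the true $\mathbf Z$, so that they are not random. The lower model has payoff range 2, and $\operatorname{osc}(\mathbf g^-_k)\le2d_k^\circ$. Let $\mathbf Q\in\mathcal U$ minimize $\sum_k(\mathbf g_k^-)'\mathbf q_k$. Proposition 2, Lemma 3(b) and (11) give

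$$\underline F-f^-(\mathbf Z)\le f^-(\mathbf Q)-f^-(\mathbf Z)\le\sum_k(\mathbf g_k^-)'(\hat{\mathbf z}_k-\mathbf z_k)-\kappa\Lambda^-+(2+108)\sum_kd_k^\circ e_k.$$

By subadditivity and Lemma 3(c,d),

$$\operatorname{ES}\big(\underline F-f^-(\mathbf Z)\big)\le\sum_k\frac{d_k^\circ}{n_k}\big[6(1+\ell)+440\ell+154(m_k-1)\big]\le\sum_kc_kd_k^\circ=a(\mathbf Z).$$

By (5), $f^-(\mathbf Z)+a(\mathbf Z)\le f(\mathbf Z)$. Therefore $\operatorname{ES}(\underline F-f(\mathbf Z))\le0$, which implies the claim. □

**Proof of Theorem 2.** (a) Apply Proposition 2 to the lower model with base point $\hat{\mathbf Z}$. By (11), the linearization error on $\mathcal U$ is at most

$$54\kappa^2\sum_kd_k^\circ(\hat{\mathbf Z})/n_k\le a(\hat{\mathbf Z})/4.$$

By Lemma 3(a), the minimum of the linear term lies between $-\kappa\Lambda^-(\hat{\mathbf Z})$ and $-\kappa\Lambda^-(\hat{\mathbf Z})+a(\hat{\mathbf Z})/450$. Hence $\underline F$ is within $a(\hat{\mathbf Z})$ of $f^-(\hat{\mathbf Z})-\kappa\Lambda^-(\hat{\mathbf Z})$. This gives the stated inequalities, and coverage follows from Theorem 1.

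(b) Let $D:=\sum_kd_k(\mathbf Z)(e_k+c_k)$. By Lemma 3(d), $\operatorname{ES}(D)\le454B(\mathbf Z)$, so $D\le454B(\mathbf Z)$ with probability at least $1-\delta$. It suffices to bound the errors by a universal multiple of $D$.

We first bound $a(\mathbf Q)$ for $\mathbf Q\in\mathcal U$. The function $a$ is the value of the padded chain with payoff 1 for aborting and 0 otherwise. For this chain under $\mathbf Z$, let $\mu_i^\circ$ be the expected visits to $i$, and let $\sigma_i$ be the standard deviation of the value at the next state. Let $h_i$ be the Hellinger distance between the two outcome distributions at $i$. Telescoping the squared value shows that $\sum_i\mu_i^\circ\sigma_i^2$ equals the variance of the payoff, which is at most $a(\mathbf Z)\le D$. Proposition 2, Lemma 1(a) at each state, and (11) then give

$$a(\mathbf Q)\le a(\mathbf Z)+\sum_i\mu_i^\circ\big(2h_i\sigma_i+28h_i^2\big)\le2a(\mathbf Z)+29\sum_i\mu_i^\circ h_i^2\le60D.$$

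By (5), $|f^--f|\le120D$ on $\mathcal U$.

Next apply Proposition 2 to the original model with base point $\mathbf Z$, once for $\mathbf Q$ and once for $\hat{\mathbf Z}\in\mathcal U$. This gives

$$\Big|f(\mathbf Q)-f(\hat{\mathbf Z})-\sum_k\mathbf g_k(\mathbf Z)'(\mathbf q_k-\hat{\mathbf z}_k)\Big|\le108D.$$

By Lemma 3(b), the minimum of this linear term over $\mathcal U$ is within $D$ of $-\kappa\Lambda(\mathbf Z)$. Therefore

$$|\underline F-f(\hat{\mathbf Z})+\kappa\Lambda(\mathbf Z)|\le229D.$$

Part (a) gives $|L-\underline F|\le120D$. The upper endpoints obey the same bounds with the same $D$. □

**Proof of Theorem 3.** (a) The claim is trivial if $\Lambda(\mathbf Z)=0$, so assume otherwise. We construct a second parameter value, and then joint laws under which the two values are hard to distinguish.

Let $\sigma_k=\operatorname{sd}_{\mathbf z_k}(\mathbf g_k)$ and $s=c\sqrt\ell$, with $c$ to be chosen. Put

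$$t_j=\frac s{\Lambda(\mathbf Z)}\sum_{k\in\mathcal G_j}\frac{\sigma_k}{\sqrt{n_k}},\qquad\text{so that}\qquad\sum_jt_j^2=s^2.$$

For $k\in\mathcal G_j$, define $q_{ky}=z_{ky}(1+u_{ky})$, where

$$u_{ky}=\frac{t_j\,(g_{ky}-\mathbf z_k'\mathbf g_k)}{\sigma_k\sqrt{n_k}}\quad\text{if }\sigma_k\sqrt{n_k}>2(1+s)d_k,$$

and $u_{ky}=0$ otherwise. Then $|u_{ky}|\le\min\{t_j,1\}/2$ and $\chi^2(\mathbf q_k\mid\mathbf z_k)\le t_j^2/n_k$. Each unchanged input has $\sigma_k/\sqrt{n_k}\le2(1+s)d_k/n_k$. Proposition 2 therefore gives

$$f(\mathbf Q)-f(\mathbf Z)\ge s\Lambda(\mathbf Z)-\big(2s(1+s)+27s^2\big)\sum_kd_k/n_k.\tag{12}$$

Fix a group and write $t=t_j$. Let $\mathcal L_k$ be the likelihood ratio of sample $k$ under $\mathbf z_k$ relative to $\mathbf q_k$. In the next two paragraphs, expectations are under $\mathbf q_k$.

The ratio $\mathcal L_k$ is a product of $n_k$ independent factors $1+\zeta$, where

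$$\mathbb E\zeta=0,\qquad|\zeta|\le\min\{t,1\},\qquad\mathbb E\zeta^2\le2t^2/n_k.$$

Since $(1+\zeta)^4\le1+4\zeta+11\zeta^2$, every partial product has fourth moment at most $e^{22t^2}$. The martingale Rosenthal inequality (Burkholder 1973) bounds the fourth moment of a martingale started at zero by a universal multiple of the sum of two terms. These are the second moment of its total conditional variance and the sum of the fourth moments of its increments. For $\mathcal L_k-1$, they are at most $4t^4e^{22t^2}$ and $2t^4e^{22t^2}$. Thus $\|\mathcal L_k-1\|_4\le\gamma:=C_1te^{6t^2}$, with $C_1$ universal.

Consider $\psi(x):=\max_{k\in\mathcal G_j}\mathbb E(\mathcal L_k-x)_+$. This function is convex and piecewise linear, equals $1-x$ for $x\le0$, and vanishes for large $x$. Hence $\psi(x)=\mathbb E(\mathcal L_j^*-x)_+$ for a finitely supported variable $\mathcal L_j^*\ge0$ with mean one. This variable dominates each $\mathcal L_k$ of the group in convex order. The moment bound gives

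$$\psi(x)-(1-x)_+\le\min\{\gamma,\ \gamma^4/|x-1|^3\}.$$

It follows that

$$\mathbb E(\mathcal L_j^*)^2=1+2\int_{\mathbb R}\big(\psi(x)-(1-x)_+\big)\,dx\le1+6\gamma^2\le e^{C_2t^2},$$

where $C_2=6C_1^2+12$.

Let $\nu_j$ be the law of $\mathcal L^*_j$, and let $\tilde\nu_j(dx)=x\,\nu_j(dx)$. By the theorem of Blackwell (1953), convex-order domination of likelihood ratios provides, for each $k\in\mathcal G_j$, a Markov kernel that maps $\nu_j$ to $\mathbf q_k^{\otimes n_k}$ and $\tilde\nu_j$ to $\mathbf z_k^{\otimes n_k}$.

Draw one variable per group, independently, from $\nu_j$ under $\mathbf Q$ and from $\tilde\nu_j$ under $\mathbf Z$. Generate all samples of that group from this variable through the kernels. Both resulting joint laws are admissible. By Cauchy–Schwarz, every event $E$ satisfies

$$\mathbb P_{\mathbf Z}(E)\le\big(e^{C_2s^2}\,\mathbb P_{\mathbf Q}(E)\big)^{1/2}.$$

Choose $c^2=1/(4C_2)$. Under $\mathbb P_{\mathbf Z}$, a valid interval then misses $f(\mathbf Q)$ with probability at most $(2\delta^{3/4})^{1/2}<0.36$. It misses $f(\mathbf Z)$ with probability at most $0.05$. It therefore contains both values with probability above $1/2$. Since $\ell>1$, the claim follows from (12).

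(b) The chain draws $d_k$ times from each input $k$, and pays 1 if all draws succeed and 0 otherwise. Under $\mathbf Z$, let every success probability be one. Then $f(\mathbf Z)=1$, $\Lambda(\mathbf Z)=0$, and the data contain only successes.

Under $\mathbf Q$, let input $k$ succeed with probability $\delta^{1/(2n_k)}$. Each sample then contains only successes with probability $\sqrt\delta$. Couple the samples so that these events coincide. On the all-success data, a valid interval misses $f(\mathbf Q)$ with probability at most $2\sqrt\delta$, and misses 1 with probability at most $2\delta$. These sum to less than $1/2$. Finally, $B(\mathbf Z)=(2+\ell)\sum_kd_k/n_k$ and $\ell\ge2$, so

$$f(\mathbf Q)=\exp\Big(-\frac\ell2\sum_k\frac{d_k}{n_k}\Big)\le e^{-B(\mathbf Z)/4}.$$

(c) The chain chooses one of $K$ binary inputs uniformly and pays the outcome of a single draw. Let all success probabilities be $1/2$ and all sample sizes be $n$. Then $\Lambda=1/(2\sqrt n)$ and $B=(2+\ell)/n$.

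Choose $\delta_1>\delta$ such that $\kappa_1:=I(\delta_1)/\delta_1>\tilde\kappa$, and let $E$ be an event of probability $\delta_1$. Given $E$, draw the $K$ counts independently from the upper $\delta_1$-tail of the binomial law, splitting an atom if necessary. Given its complement, draw them independently from the remaining part. Order each sample uniformly at random. This law is admissible.

By the central limit theorem and uniform integrability,

$$\mathbb E\big[(f(\hat{\mathbf Z})-f(\mathbf Z))/\Lambda\ \big|\ E\big]\to\kappa_1\qquad\text{as }n\to\infty.$$

This conditional mean does not depend on $K$. Fix $n$ so large that it exceeds $\tilde\kappa+CB/\Lambda$. As $K\to\infty$, the law of large numbers shows that the event in the statement has conditional probability tending to one given $E$. Its probability therefore eventually exceeds $\delta$. □

**Proof of Proposition 3.** At the true $\mathbf Z$, write $\mathbf g_k^-=2d_k^\circ\mathbf b_k$ plus a constant vector, with $\mathbf b_k\in[0,1]^{m_k}$. Let $\mathbf q_k$ attain the minimum in (6) for $\mathbf b_k$, and call that minimum $Y_k$. Proposition 2 gives

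$$\underline F-f^-(\mathbf Z)\le\sum_k2d_k^\circ Y_k.$$

The expected shortfall of the right side is at most $\sum_kc_kd_k^\circ=a(\mathbf Z)$. Conclude by (5), as in Theorem 1. □

**Proof of Corollary 1.** We verify (6) with $\delta=0.025$ and omit the index $k$. Write $\hat\theta=\theta+\xi/(2\sqrt n)$, where $\xi$ is standard normal. Assume that $b_1\ge b_2$. The other case follows by exchanging the two outcomes.

Let $\gamma=\kappa-\Phi^{-1}(1-\delta)>0$, and let $\zeta$ be the point of $[\xi-\kappa,\xi+\kappa]$ nearest to $-\gamma$. The angle $\theta+\zeta/(2\sqrt n)$ defines a point $\mathbf q\in\mathcal Z$ with $h^2(\mathbf q,\mathbf z)\le\zeta^2/(4n)$. The second derivative of $\sin^2$ is at most 2, so

$$\mathbf b'(\mathbf q-\mathbf z)+27h^2(\mathbf q,\mathbf z)\le(b_1-b_2)\sin(2\theta)\,\frac{\zeta}{2\sqrt n}+\frac{7\zeta^2}n.$$

The variable $\zeta$ is nondecreasing in $\xi$ and equals $\xi-\kappa$ on the upper $\delta$-tail of $\xi$. Thus $\operatorname{ES}(\zeta)=0$. Also $|\zeta|\le\max\{\gamma,|\xi|-\kappa\}$. With $Y=(\xi-\kappa-\gamma)_+$, (7) gives

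$$\operatorname{ES}(\zeta^2)\le\gamma^2+\frac2\delta\,\mathbb E[Y^2+2\gamma Y].$$

Here $\gamma<0.378$ and $\kappa+\gamma>2.715$. The standard normal loss formulas give $\mathbb EY<0.00105$ and $\mathbb EY^2<0.0006$, so $\operatorname{ES}(\zeta^2)<0.26$. Since $(b_1-b_2)\sin2\theta\ge0$, the right side of (6) is at most $14\times0.26/n<4/n$. □

**Proof of Corollary 2.** The combined model has $\Lambda=\Lambda_\Gamma/2$ and $B=B_\Gamma/2$. The statements on coverage, length and size follow from Theorems 1 and 2. With probability at least $1-2\delta$, both the length bound and $\Gamma\le2U-1$ hold. On that event, $2L-1\ge\Gamma-2\kappa\Lambda_\Gamma-CB_\Gamma$, which proves the statement on power. □
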